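\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Na}{\mathrm{Na}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vt}{\boldsymbol{\tau}}

\title{An accuracy limit for the ordered upwind method\\ in the Morris--Lecar model with ion channel noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasipotential of a stochastic Morris--Lecar neuron can be computed with an ordered upwind method, which updates each grid value from accepted values at most $K$ grid steps away. We consider neurons with a hyperbolic stable limit cycle, and type I neurons whose action potential peaks outside the closure of the resting potential well. For every grid spacing $h\le cK^{-2}$, we prove that the maximum error on a small disc near the voltage peak is at least $cK^{-3}$, provided that the values on the disc are computed rather than prescribed. In this situation the method does not converge for any fixed $K$, and first order accuracy requires $K\ge ch^{-1/3}$. The exponent cannot be improved. When the method is started from a thin strip around a hyperbolic cycle of nonvanishing curvature, its error near the cycle has exact order $K^{-3}$ for large $K$ and fine grids, and with midpoint quadrature a suitable $K$ gives error $O(h\log(1/h))$. Both bounds also apply to nondegenerate planar diffusions.
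\end{abstract}

\section{Introduction}
The Morris--Lecar (ML) equations \cite{ML} describe a membrane voltage $v$ and a fraction $w$ of open potassium channels. We write them as
\begin{equation}\label{eq:ML}
 \frac{dv}{dt}=x_\infty(v)f_{\Na}(v)+g(v,w),\qquad
 \frac{dw}{dt}=\beta_{\K}\big[(1-w)a_{\K}(v)-wb_{\K}(v)\big],
\end{equation}
where $f_i(v)=g_i(v_i-v)$, $g=wf_{\K}+f_{\rm leak}+I_{\rm app}$ and $x_\infty=a_{\Na}/(1+a_{\Na})$. The conductances $g_i$ are positive, and the rates $a_{\Na},a_{\K},b_{\K}$ are smooth and positive. When the channels switch at random, a resting neuron occasionally fires. For weak noise, the likelihood of such an excursion is measured by the \emph{quasipotential} $W(v,w)$.

Newby \cite{Newby} mapped $W$ over the phase plane. For a type I neuron he found a well around the resting state and, beyond the saddle, a canyon whose level floor is the deterministic action potential. For a bursting neuron the floor is a limit cycle. These surfaces were computed with an \emph{ordered upwind method} (OUM), which accepts grid values one at a time and never revises them. Each new value is obtained from accepted values within a prescribed range $Kh$, where $h$ is the grid spacing. As noted in \cite{Newby}, a long range is needed wherever the most probable paths (MPPs) are nearly deterministic, because they then run almost along the level curves of $W$. On the floor of a canyon they are exactly deterministic. This raises the question of how much accuracy can be gained by refining the grid.

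The OUM is due to Sethian and Vladimirsky \cite{SV}. They proved convergence for equations of bounded anisotropy when $K$ is at least the anisotropy ratio, and observed that a shorter range can give a wrong limit. A convergence rate in that setting was proved in \cite{SMK}, and numerical evidence on the limitations of local single-pass methods is given in \cite{CCF}. For the quasipotential the anisotropy is unbounded, so this theory does not apply. Cameron \cite{Cameron} introduced the use of a finite $K$ for diffusions. Her analysis, as summarized in \cite{DC,DC2}, found that the additional error decays quadratically under mesh refinement. Dahiya and Cameron \cite{DC} improved the quadrature and gave empirical rules for increasing $K$ with the grid size. We know of no earlier rigorous determination of the global error in terms of $K$.

Our aim is to determine this error. We show that a canyon forces an error of order at least $K^{-3}$ near any point where its floor turns through a grid direction. In the ML model the peak of the action potential is such a point. Thus no global error estimate that vanishes with $h$ can hold at fixed $K$ when this region is computed, and a range that grows like $\log(1/h)$ gives at best logarithmic convergence. We also prove a matching upper bound near limit cycles of nonvanishing curvature.

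Section~\ref{sec:model} specifies the model and the algorithm. The two error bounds are stated in Section~\ref{sec:bounds}. In Section~\ref{sec:results} we apply them to type I excitability and to bursting, and Section~\ref{sec:discussion} describes their scope. The proofs of the bounds are given in the appendices.

\section{Stochastic model and ordered upwind method}\label{sec:model}
We use the model of \cite{KN,NBK,Newby}. It has $N$ two-state sodium channels, which open at rate $a_{\Na}/\epsilon$ and close at rate $1/\epsilon$, and $1/(\varphi\epsilon)$ two-state potassium channels. Put $\vx=(v,w)$ and $\vp=(p_v,p_w)$. The Hamiltonian of the limit $\epsilon\to0$ is a Perron eigenvalue \cite{Newby,BF}, namely
\begin{equation}\label{eq:H}
 \cH(\vx,\vp)=gp_v+N\lambda\Big(\frac{f_{\Na}p_v}{N}\Big)
 +\frac{\beta_{\K}}{\varphi}\Big[(1-w)a_{\K}(e^{\varphi p_w}-1)+wb_{\K}(e^{-\varphi p_w}-1)\Big],
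\end{equation}
where $2\lambda(r)=r-1-a_{\Na}+\sqrt{(r-1+a_{\Na})^2+4a_{\Na}}$. We assume that $f_{\rm leak}+I_{\rm app}$ is positive at $v_{\K}$ and negative at $v_{\Na}$, so that the flow points strictly into $\Omega=[v_{\K},v_{\Na}]\times[0,1]$.

The theorems of Section~\ref{sec:bounds} use only the following properties:
\begin{equation}\label{eq:hyp}
\begin{gathered}
 \cH\text{ is smooth and convex in }\vp,\qquad \cH(\vx,0)=0,\\
 \nabla^2_{\vp}\cH(\vx,0)\text{ is positive definite in the interior of }\Omega .
\end{gathered}
\end{equation}
They hold for \eqref{eq:H} and for nondegenerate diffusions with smooth coefficients. The deterministic vector field is $\vF=\nabla_{\vp}\cH(\cdot,0)$.

Following \cite{HV}, define the \emph{action} of a Lipschitz path $\gamma$ in $\Omega$ as $\int\ell(\gamma,\gamma')$, where
\begin{equation}
 \ell(\vx,\ve)=\sup\{\vp\cdot\ve:\ \cH(\vx,\vp)\le0\}\in[0,\infty].
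\end{equation}
Fix an attractor in the interior of $\Omega$, either a stable fixed point or a hyperbolic stable limit cycle. Then $W(\vx)$ is the infimum of the action over paths from the attractor to $\vx$.

A function $\phi$ with $\cH(\vx,\nabla\phi)\le0$ is called a \emph{subsolution}. Its increment along any path is at most the action of that path. If $\cH(\vx,\nabla\phi)=0$, equality holds along the \emph{characteristics} $\vx'=\nabla_{\vp}\cH(\vx,\nabla\phi)$. Taking $\phi=0$ shows that deterministic trajectories have zero action, so $W$ does not increase along them.

Call a point \emph{controllable} if $\ell$ is bounded on unit vectors in a neighborhood of it. If $W$ is finite at such a point, it is Lipschitz nearby. Since $\lambda(r)\ge\max\{-a_{\Na},r-1\}$, the Hamiltonian \eqref{eq:H} is coercive in $\vp$ on the set
\[
 \{0<w<1,\quad g<0<g+f_{\Na}\}.
\]
This set is the region between two graphs over $w$, so it is connected, and it contains the interior part of the $v$-nullcline. Fixed points lie on that nullcline and cycles cross it. Hence in the ML model every interior point of the $v$-nullcline is controllable and has finite $W$.

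\subsection{The algorithm}\label{sec:algorithm}
We take the method of \cite[Appendix A]{Newby}, with the bookkeeping of \cite[Section 2]{DC}. After rescaling one variable the grid is square, with spacing $h$, and each point has eight neighbors. Let $K\ge2$ be an integer. A set of \emph{initial} points is accepted at the outset, with prescribed values $U$.

A point is \emph{considered} if it is not accepted but has an accepted neighbor. The \emph{front} consists of the most recently accepted point and of all accepted points with a neighbor that is not accepted. Let $\vy$ be considered, and let $\vy_1,\vy_2$ be equal or neighboring front points, both within distance $Kh$ of $\vy$. For weights $\theta_i\ge0$ with $\theta_1+\theta_2=1$, the corresponding \emph{update} of $\vy$ is
\begin{equation}\label{eq:update}
 \theta_1U(\vy_1)+\theta_2U(\vy_2)+\ell(\bar\vx,\ve)+O(h|\ve|),
 \qquad \ve=\vy-\theta_1\vy_1-\theta_2\vy_2 .
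\end{equation}
Here $\bar\vx$ is a point of the segment from $\vy-\ve$ to $\vy$. It is $\vy-\ve$ in \cite{Newby}, $\vy$ in \cite{Cameron}, and the midpoint in one of the methods of \cite{DC}. The last term, whose constant is fixed, allows for inexact evaluation of $\ell$. If $\vy_1=\vy_2$ we speak of a \emph{one-point update}.

Each stage of the method has two steps.
\begin{enumerate}
\item Every considered point receives all of its one-point updates and any selection of its other updates. Its tentative value is the least update that it has received so far.
\item A considered point of least tentative value is accepted, and this value becomes its $U$.
\end{enumerate}
In the \emph{full} method every update \eqref{eq:update} is made.

\section{Error bounds}\label{sec:bounds}
We first describe the geometry that causes the error. Throughout this section $\cH$ is any Hamiltonian satisfying \eqref{eq:hyp}.

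\begin{definition}\label{def:valley}
A controllable interior point $P$ is a \emph{valley point} if
\begin{enumerate}
\item[(i)] $\vF(P)$ is nonzero and parallel to a grid axis, and the trajectory through $P$ has nonzero curvature there, so that a nullcline $\Sigma$ crosses it transversally at $P$;
\item[(ii)] $W$ is finite and has a local minimum at $P$, and $W$ is not constant on any neighborhood of $P$ in $\Sigma$.
\end{enumerate}
\end{definition}

The minimum is not strict, since $W$ does not increase along the trajectory. We assume neither that $W$ is differentiable nor that it grows at any particular rate across the valley.

\begin{theorem}\label{thm:lower}
Let $P$ be a valley point and $\mathcal N$ a neighborhood of $P$. There are a constant $c>0$ and discs $\Delta_K\subset\mathcal N$, $K\ge2$, with the following property. Suppose that $h\le cK^{-2}$, that the method accepts every grid point of $\Delta_K$, and that none of these points is initial. Then, over the grid points of $\Delta_K$,
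\begin{equation}\label{eq:lower}
 \max\,(U-W)-\min\,(U-W)\ \ge\ cK^{-3}.
\end{equation}
If the attractor is a limit cycle through $P$, then $W\ge cK^{-2}$ on $\Delta_K$.
\end{theorem}

The bound holds for all initial values, all ways of breaking ties, and all selections of two-point updates. It cannot be removed by adding a constant to $U$. In particular, if $\Delta_K$ is computed, an error $O(h^r)$ with $0<r\le3/2$ requires $K\ge ch^{-r/3}$.

The exponent has a simple informal explanation. Near $P$ there is a patch of diameter about $1/K$ in which the MPPs cross the grid rows at an angle that is a small multiple of $1/K$. An update in that direction needs a point of the next row, where $W$ is larger. If that point is not yet available, the method steps along the row instead. The excess action is quadratic in the angle, so it is about $K^{-2}$ per unit length, over a length $K^{-1}$.

This is not a proof, because the OUM need not accept values in increasing order (see \cite{AM}). The larger value might already be available. The main work in Appendix~\ref{app:lower} is to show that it cannot be available often enough.

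For the upper bound, put $q=h$ if $\bar\vx$ is always the midpoint, and $q=Kh$ otherwise.

\begin{theorem}\label{thm:upper}
Let the attractor be a hyperbolic stable limit cycle whose curvature never vanishes, and let $\delta_1>0$ be small and fixed. Let $K$ be sufficiently large, with $q\log K\le K^{-3}$. Take as initial points the grid points with $W\le\delta$, where $K^{-3}\le\delta\le K^{-2}$, and give them values $W+O(K^{-3})$. Run the full method until the least tentative value exceeds $\delta_1/2$. Then every grid point with $W\le\delta_1/4$ is accepted, and
\[
 |U-W|\le CK^{-3}
\]
at every accepted point, with $C$ independent of $K$, $h$ and $\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The quadratic approximation of $W$, which supplies the initial data in \cite[Appendix A.2]{Newby}, has error $O(\delta^{3/2})$ and is therefore admissible.

\section{Results}\label{sec:results}
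We now return to the Hamiltonian \eqref{eq:H}. Let $P$ be an interior point of the $v$-nullcline that is not a fixed point. Then $P$ is controllable, $\vF(P)$ is parallel to the $w$-axis, and
\[
 \frac{d^2v}{dt^2}=f_{\K}(v)\frac{dw}{dt}\ne0\quad\text{at }P .
\]
So Definition~\ref{def:valley}(i) holds at every voltage peak, and only (ii) needs to be checked.

\subsection{Type I action potentials}
By a \emph{type I} neuron we mean one with no periodic orbit and exactly three fixed points, all hyperbolic: a sink $\vx_A$, a saddle $\vx_S$ and a source. Both branches of the unstable manifold of $\vx_S$ are assumed to converge to $\vx_A$. We measure $W$ from $\vx_A$ and call $\{W<W(\vx_S)\}$ the \emph{potential well}.

\begin{proposition}\label{prop:typeI}
In a type I neuron, let $P\ne\vx_S$ be a voltage peak on the unstable manifold of $\vx_S$. If $P$ is outside the closure of the potential well, then $P$ is a valley point.
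\end{proposition}

\begin{proof}
The function $W$ is continuous at $\vx_S$ and does not increase along the unstable manifold, so $W(P)\le W(\vx_S)$. By hypothesis $W\ge W(\vx_S)$ near $P$. Thus $P$ is a local minimum.

The closure of the unstable manifold is an invariant Jordan curve. Take $\vx\in\Sigma$ close to $P$, on the side of this curve that does not contain the source. We show that $W(\vx)>W(P)$.

First, the backward trajectory of $\vx$ leaves $\Omega$. Otherwise it has a compact limit set, which contains neither the source nor the sink. If this set contained the saddle, then, since $\vx$ is not on the unstable manifold, it would also contain an unstable branch and hence the sink. So it contains no fixed point. By the Poincar\'e--Bendixson theorem it is a periodic orbit, which is excluded.

Choose a flow box $\{-T\le t\le t_0,\ |\zeta|\le\zeta_0\}$ with $\vx=(0,0)$ and $\vF=\partial_t$. We may arrange that its end $t=-T$ is outside $\Omega$ and that $W\ge W(P)$ for $t\ge0$. Following trajectories forward gives $W\ge W(P)$ at all points of the box in $\Omega$. For small $\kappa>0$, the function $\phi=-\kappa\zeta^2-\kappa^{3/2}t$ satisfies
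\[
 \cH(\cdot,\nabla\phi)=-\kappa^{3/2}+O(\kappa^2)<0 .
\]
It vanishes at $\vx$, and it is at most some $-c<0$ on the sides of the box and on the end $t=t_0$. A path from $\vx_A$ to $\vx$ makes its last entry into the box through one of these. Its action is therefore at least $W(P)+c$.
\end{proof}

The hypothesis says that $P$ lies on the level floor of a canyon, which is the geometry reported in \cite{Newby}. It always holds when $I_{\rm app}$ is close enough to a nondegenerate saddle-node bifurcation at which $\vx_A$ and $\vx_S$ merge away from $P$.

To see this, enclose both fixed points in a small fixed box, cut in two by the local stable manifold of $\vx_S$, with the flow pointing strictly inward on the three sides that bound the part containing $\vx_A$. Near each of these sides, a small multiple of the outward coordinate is a subsolution. Crossing one of them therefore costs a fixed positive action, whereas $W(\vx_S)\to0$ at the bifurcation. On the stable manifold $W\ge W(\vx_S)$. Hence the potential well stays inside the box.

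\subsection{Bursting}
For a limit cycle no hypothesis on the well is needed.

\begin{proposition}\label{prop:burst}
Let $\Gamma$ be a hyperbolic stable limit cycle of \eqref{eq:ML}, and let $P$ be a point of maximal voltage on $\Gamma$. Then $P$ is a valley point, whether $W$ is measured from $\Gamma$ or from a stable fixed point.
\end{proposition}

\begin{proof}
Every trajectory that starts near $P$ accumulates at $P$. Since $W$ is continuous at $P$ and does not increase along trajectories, $P$ is a local minimum. The quasipotential $W_\Gamma$ measured from $\Gamma$ is positive off $\Gamma$ by Lemma~\ref{lem:cycle}, which settles the first case. In the second case $W=W(P)$ on $\Gamma$. A path from the fixed point to the other side of $\Gamma$ must cross $\Gamma$, so $W\ge W(P)+W_\Gamma>W(P)$ on that side.
\end{proof}

Suppose in addition that the curvature of $\Gamma$ never vanishes, and run the method as in Theorem~\ref{thm:upper} with $\delta=K^{-3}$. For large $K$ the disc $\Delta_K$ is computed and contains no initial point. The two theorems then give
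\begin{equation}\label{eq:sharp}
 cK^{-3}\ \le\ \max|U-W|\ \le\ CK^{-3}\qquad\text{whenever } q\log K\le K^{-3}.
\end{equation}
With midpoint quadrature we may take $K=\lfloor(h\log(1/h))^{-1/3}\rfloor$, and the error is $O(h\log(1/h))$. In this setting, a range of $h^{-1/3}$ grid steps is therefore necessary for first order accuracy, and sufficient up to logarithms.

The same reasoning gives \eqref{eq:sharp} for the diffusion with a circular limit cycle that is used as a test problem in \cite{DC}.

\section{Discussion}\label{sec:discussion}
The level floor of the canyon expresses the fact that an action potential, once initiated, needs no further noise. The same fact limits the accuracy of the OUM. Refining the grid or improving the quadrature cannot remove the error unless the range grows as well. Theorem~\ref{thm:lower} concerns the shape of $W$ near the voltage peak. It does not say that the barrier $W(\vx_S)$ is computed incorrectly. Its constant is very small, so it also casts no doubt on the qualitative pictures in \cite{Newby}.

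The lower bound uses the rules of Section~\ref{sec:algorithm}, including the single range for one-point and two-point updates. The codes accompanying \cite{DC} allow the second point of a pair to lie one cell beyond the range, and we have not treated that variant. The bound does not apply to iterative methods, such as the narrow band method of \cite{MM}, or to computations in which $W$ is prescribed on a strip that covers $\Delta_K$. These are the natural ways around it.

The upper bound is proved only near limit cycles of nonvanishing curvature. It shows that the exponent in Theorem~\ref{thm:lower} is the best possible under the hypotheses of that theorem. We have not proved a global upper bound for a type I neuron, where the saddle and the caustics must also be handled, and we make no claim about type II neurons.

\appendix

\section{Local estimates}
The following two facts are standard. For the second, compare \cite{Day} and \cite[Appendix A.2]{Newby}.

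\begin{lemma}\label{lem:local}
On a compact subset of the interior of $\Omega$ without fixed points, there are $c,C>0$ with the following property. Let $|\vp|\le c$ and $\cH(\vx,\vp)=0$, and let $\vt$ be the unit vector along $\nabla_{\vp}\cH(\vx,\vp)$. Then every unit vector $\vu$ satisfies
\[
 \ell(\vx,\vu)-\vp\cdot\vu\ \ge\ c|\vu-\vt|^2 .
\]
For $|\vu-\vt|\le c$ the function $\ell$ is smooth, and $\ell(\vx,\vu)-\vp\cdot\vu\le C|\vu-\vt|^2$. Near a controllable point this upper bound holds for all unit vectors $\vu$.
\end{lemma}

\begin{proof}
Near the origin, the convex set $\{\cH(\vx,\cdot)\le0\}$ has a smooth boundary of positive curvature, and its outer normal at $\vp$ is $\vt$. It therefore contains a disc of fixed radius $r$ centered at $\vp-r\vt$. This gives $\ell(\vx,\vu)\ge\vp\cdot\vu+r(1-\vu\cdot\vt)$, which is the lower bound. By positive curvature, the boundary point with normal $\vu$ depends smoothly on $(\vx,\vu)$ for $\vu$ near $\vt$. So $\ell(\vx,\vu)-\vp\cdot\vu$ is smooth there, with minimum zero at $\vu=\vt$. Taylor's formula gives the upper bound, and boundedness of $\ell$ extends it to all $\vu$.
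\end{proof}

\begin{lemma}\label{lem:cycle}
Let $W$ be measured from a hyperbolic stable limit cycle $\Gamma$. For small $\delta_1$, the set $\{W\le\delta_1\}$ is a thin annulus around $\Gamma$. On it $W$ is smooth, $\cH(\vx,\nabla W)=0$, and
\[
 W\asymp|\nabla W|^2\asymp\operatorname{dist}(\cdot,\Gamma)^2 .
\]
\end{lemma}

\begin{proof}
Use the time $t$ along $\Gamma$ and the signed distance $r$ as coordinates. On $\{\cH=0\}$, the transversal linearization of Hamilton's equations about $\Gamma\times\{0\}$ is
\[
 r'=a(t)r+D(t)p_r,\qquad p_r'=-a(t)p_r,
\]
with $D>0$ and $\oint a<0$. The orbit is hyperbolic, and its unstable direction is $r=S(t)p_r$, where
\[
 S(t)=\int_{-\infty}^t e^{2\int_u^ta}D(u)\,du>0 .
\]
Its unstable manifold is a smooth Lagrangian surface. Near $\Gamma$ it is therefore the graph of $\nabla\Phi$, for a solution $\Phi=r^2/(2S)+O(r^3)$, which is single valued because $\vp=0$ on $\Gamma$.

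Let $\Phi(\vx)\le 2\delta_1$. A path from $\Gamma$ to $\vx$ that stays in $\{\Phi\le2\delta_1\}$ has action at least $\Phi(\vx)$, and any path that leaves this annulus has action at least $2\delta_1$. The characteristic through $\vx$ spirals out from $\Gamma$ with action $\Phi(\vx)$. By Lemma~\ref{lem:local} it can be joined to $\Gamma$ at arbitrarily small cost. Hence $W=\Phi$ on the annulus.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}
We compare $U$ with a smooth function that touches $W$ from below, as is usual for viscosity solutions \cite{BS}. We then trace the computation backward from the point of contact.

The constants $c,C$ depend only on the problem and on $\mathcal N$. We choose a small $\sigma>0$ and put
\begin{equation}\label{eq:scales}
 \alpha=\sigma^2/K,\qquad s=\sigma\alpha,\qquad \Lambda=\sigma^{-4}.
\end{equation}
Constants $C_\sigma$ may also depend on $\sigma$. Last, we choose $\eta>0$ small in terms of $\sigma$, and we assume that $h\le\eta\alpha^2$. Neither $\sigma$ nor $\eta$ depends on $K$ or $h$.

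\subsection{A smooth solution below the quasipotential}
Put the origin at $P$. Using the symmetries of the grid, choose coordinates $(x_1,x_2)$ in which $\vF(P)$ points along the positive $x_1$-axis, and in which $\Sigma$ has points arbitrarily near $P$ with $x_2>0$ and $W>W(P)$. Let $t$ be the time since a trajectory crossed $\Sigma$, and let $\zeta$ be the $x_2$-coordinate of the crossing. Put $\xi=-F_2/F_1$. Then $\xi=0$ on $\Sigma$, and $\partial_t\xi(P)\ne0$ by the curvature assumption.

The Cauchy problem
\[
 \cH(\vx,\nabla\phi)=0,\qquad \phi=s\zeta\ \text{ on }\Sigma
\]
is noncharacteristic at $\vp=0$. On a fixed neighborhood of $P$ it has a solution that is smooth in $(\vx,s)$ and vanishes for $s=0$. Differentiating in $s$ gives $\phi=s\zeta+O(s^2)$ in $C^2$.

\begin{lemma}\label{lem:touch}
There is a point $\vx_0$ with $\xi(\vx_0)=2\alpha$ that minimizes $W-\phi$ on a disc about $\vx_0$. This disc lies in $\mathcal N$, and its radius is independent of $K$ and $\sigma$.
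\end{lemma}

\begin{proof}
Fix a small $\zeta_0>0$ with $W>W(P)$ at $(t,\zeta)=(0,\zeta_0)$. Then fix $t_0\le\zeta_0/2$ so small that $W\ge W(P)+c$ for $|t|\le2t_0$ and $|\zeta-\zeta_0|\le t_0$. The box $B=\{|t|\le2t_0,\ |\zeta|\le\zeta_0\}$ lies in $\mathcal N$, and $W\ge W(P)$ on it. Put
\[
 \tilde\phi=\phi-\sqrt s\,(t-t_0)^+,\qquad G=W-W(P)-\tilde\phi,\qquad m=\min_BG\le G(P)=0 .
\]
Since $\cH(\vx,\nabla\phi-\sqrt s\,\nabla t)=-\sqrt s+O(s)$, the function $\tilde\phi$ is a minimum of two subsolutions. Its increment along a path in $B$ is thus at most the action.

For small $s$ we have $G>0$ on three parts of $B$. Indeed, $G\ge c-Cs$ where $\zeta\ge\zeta_0-t_0$; $G\ge s\zeta_0/2-Cs^2$ where $\zeta\le-\zeta_0+t_0$; and $G\ge\sqrt s\,t_0-Cs$ where $t=2t_0$. For $t\le t_0$, $G$ does not increase along the characteristics of $\phi$. So $m$ is attained at some $\vy$ with $t(\vy)\ge t_0$.

Take a path from the attractor to $\vy$ with action at most $W(\vy)+\kappa$. If the attractor is a cycle, prolong the path backward along it, at no cost, so that it starts outside $B$. Let $\vy'$ be any point of the path from its last entry into $B$ onward. The action from $\vy'$ to $\vy$ is at most $W(\vy)+\kappa-W(\vy')$, and hence $G(\vy')\le m+\kappa$.

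For small $\kappa$ the last entry is therefore through $t=-2t_0$. The path then crosses the curve $\xi=2\alpha$, on which $|t|\le C\alpha$. Letting $\kappa\to0$ gives a point $\vx_0$ of this curve with $G(\vx_0)=m$, and so with $|\zeta(\vx_0)|<\zeta_0-t_0$. A disc of fixed radius about $\vx_0$ lies in $B\cap\{t\le t_0\}$, where $\tilde\phi=\phi$.
\end{proof}

Let $\Delta_K$ be the disc about $\vx_0$ of radius $R=c_1s$, with $c_1$ a small constant. Then $\alpha\le\xi\le3\alpha$ on $\Delta_K$. If the attractor is a cycle through $P$, then $|\nabla W(\vx_0)|=|\nabla\phi(\vx_0)|\asymp s$. Lemma~\ref{lem:cycle} then gives $W\ge cs^2$ on $\Delta_K$, which is the last assertion of Theorem~\ref{thm:lower}.

We have $\partial_1\zeta=\xi\,\partial_2\zeta$, and $\partial_2\zeta=1$ on $\Sigma$. For small $\sigma$ it follows that on $\Delta_K$
\begin{equation}\label{eq:grad}
 \tfrac12s\alpha\le\partial_1\phi\le4s\alpha,\qquad
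 \partial_2\phi\ge\tfrac9{10}s,\qquad |D^2\phi|\le Cs .
\end{equation}
The characteristic direction $\vt$ of $\phi$ is parallel to $(1,-\nu)$, where
\begin{equation}\label{eq:nu}
 \nu=\xi+O(s)\in[\alpha/2,4\alpha].
\end{equation}

\subsection{The discrete point of contact}
Suppose, for a contradiction, that the left side of \eqref{eq:lower} is at most $\eta\alpha^2R/8$. This quantity is a positive constant times $K^{-3}$.

Follow the characteristic from $\vx_0$ for a length $R/16$, and bend it so that it ends at a grid point $\vy$ with $|\vy-\vx_0|\le R/8$. Its direction then differs from $\vt$ by $O(h/R)$. By Lemma~\ref{lem:local},
\[
 (W-\phi)(\vy)-(W-\phi)(\vx_0)\le Ch^2/R\le\eta\alpha^2R/8 .
\]
Let $\vx_*$ minimize
\[
 Z=U-\phi+\eta\alpha^2|\cdot-\vx_0|
\]
over the grid points of $\Delta_K$. Comparing $Z(\vx_*)$ with $Z(\vy)$ and using Lemma~\ref{lem:touch} gives $|\vx_*-\vx_0|\le3R/8$. Every point used below is within $C_\sigma/\alpha$ grid steps of $\vx_*$. Since $C_\sigma h/\alpha\le C_\sigma\eta\alpha<R/2$, all of them lie in $\Delta_K$.

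From now on we measure lengths in grid steps, and we divide $U$, $\phi$ and $Z$ by $h$. The bounds on first derivatives in \eqref{eq:grad} are unchanged. Put
\[
 E=Z-Z(\vx_*)\ge0 .
\]
The \emph{parents} of $\vy$ are the points $\vy_i$ of positive weight in an update that produced $U(\vy)$. They were accepted before $\vy$. For this update $2^{-1/2}\le|\ve|\le K$ and $|\vy-\vy_i|\le3|\ve|$.

The increment $\phi(\vy)-\sum\theta_i\phi(\vy_i)$ differs from $\nabla\phi(\bar\vx)\cdot\ve$ by at most $Csh|\ve|^2\le C\eta\alpha^2|\ve|$. The last term of \eqref{eq:update} and the increment of the last term of $Z$ obey the same bound. With $\vu=\ve/|\ve|$ and $\vt=\vt(\bar\vx)$, Lemma~\ref{lem:local} therefore gives
\begin{equation}\label{eq:step}
 E(\vy)\ \ge\ \sum_i\theta_iE(\vy_i)+c|\ve|\,|\vu-\vt|^2-C\eta\alpha^2|\ve| .
\end{equation}

\subsection{Chains of parents}
Suppose that $E(\vy)\le\alpha$, and write $\ve=(L,-\omega)$. Since $\alpha|\ve|\le\sigma^2$, inequality \eqref{eq:step} gives $|\ve||\vu-\vt|^2\le C\alpha$. So $\vu$ is close to $(1,0)$, and $L\ge\max\{|\ve|/2,1/2\}$. Also $|\omega-\nu L|\le2|\ve||\vu-\vt|\le C\sigma$ and $\nu L\le4\sigma^2$. Hence $|\omega|<1/2$.

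There are now two possibilities. If $\omega=0$, all parents lie in the row of $\vy$, and we let $\vy'$ be one with least $E$. If $\omega\ne0$, there is a parent $\vy'$ of weight $1-|\omega|$ in the row of $\vy$, and a parent $\vz$ of weight $|\omega|$ in an adjacent row. When $\omega>0$ this is the row above, and we call $\vz$ an \emph{upper parent}.

In either case $\vy'=\vy-(d,0)$, with $1\le d\le K$ and $|d-L|\le1$, so that $d/3\le L\le2d$. We call the passage from $\vy$ to $\vy'$ a \emph{step} of length $d$. Inequality \eqref{eq:step} becomes
\[
 (1-|\omega|)E(\vy')+|\omega|E(\vz)+c\,\frac{(\omega-\nu L)^2}{L}\ \le\ E(\vy)+C\eta\alpha^2d ,
\]
where the term with $\vz$ is absent if $\omega=0$. In particular $E(\vy')\le4\alpha$. Moreover,
\[
 |\omega|E(\vy')\le\nu LE(\vy')+\frac c2\,\frac{(\omega-\nu L)^2}{L}+\frac{LE(\vy')^2}{2c}.
\]
Combining these inequalities, with new constants, gives
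\begin{equation}\label{eq:step2}
 E(\vy')+|\omega|E(\vz)+c\,\frac{(\omega-\nu L)^2}{L}\ \le\ E(\vy)+C\alpha d\,\big(E(\vy')+\eta\alpha\big).
\end{equation}

Successive steps form a \emph{chain}, which runs to the left along one row. Call a point \emph{good} if $E\le C_\sigma\eta\alpha$ there. The constant may increase with each use of the next lemma, and we use the lemma a fixed number of times.

\begin{lemma}\label{lem:chain}
The chain from a good point can be continued until its length first exceeds $(\Lambda+3)/\alpha$, and all of its points are good. Every run of consecutive steps of total length at least $K/8$ contains a step with a good upper parent.
\end{lemma}

\begin{proof}
Since $C\alpha d\le C\sigma^2\le1/2$, inequality \eqref{eq:step2} implies
\[
 E(\vy')+\eta\alpha\le e^{2C\alpha d}\,\big(E(\vy)+\eta\alpha\big).
\]
Over the stated length, $E$ therefore stays below $C_\sigma\eta\alpha\le\alpha$, and the chain can be continued.

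Now sum \eqref{eq:step2} over the given run. The terms $E(\vy)$ and $E(\vy')$ telescope, and we obtain
\[
 \sum|\omega|E(\vz)+c\sum\frac{(\omega-\nu L)^2}{L}\le C_\sigma\eta\alpha .
\]
As $\sum L\le C_\sigma/\alpha$, the Cauchy--Schwarz inequality gives $\sum|\omega-\nu L|\le C_\sigma\sqrt\eta$. By \eqref{eq:nu}, $\sum\nu L\ge\alpha K/48=\sigma^2/48$. For small $\eta$ the weights of the upper parents thus add up to at least $\sigma^2/96$. One of these parents must have $E(\vz)\le C_\sigma\eta\alpha$.
\end{proof}

The last term of $Z$ varies by at most $C_\sigma\eta\alpha$ over the points that we use. Any two good points $\vy,\vz$ therefore satisfy
\begin{equation}\label{eq:good}
 U(\vy)-U(\vz)\le\phi(\vy)-\phi(\vz)+s/4 .
\end{equation}

\subsection{The order of acceptance}
The point $\vx_*$ is good. By Lemma~\ref{lem:chain}, some point $\vy$ of its chain, within distance $K$ of $\vx_*$, has a good upper parent $\vz$. Call the chain from $\vy$ the \emph{lower chain}, and the chain from $\vz$ the \emph{upper chain}. The \emph{depth} of a point is its signed horizontal distance to the left of $\vz$. Since $K=\sigma^2/\alpha$, both chains pass depth $(\Lambda+2)/\alpha$.

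Freeze the algorithm just before it accepts $\vz$. At this stage the least tentative value is $T=U(\vz)$.

\begin{lemma}\label{lem:row}
If a point $\vx$ of either chain is already accepted and $U(\vx)\le T-s/4$, then the $K$ grid points immediately to its right are already accepted.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local} with $\vp=0$, a one-point update to the right along a row costs at most $C\alpha^2$ per grid step. We claim that if any $\vx$ is accepted and $\vx+(m,0)$ is not, where $1\le m\le K$, then
\[
 T\le U(\vx)+C\alpha^2m .
\]
At the stage following the acceptance of $\vx$, let $\vx'=\vx+(m',0)$ be the first point to its right that was not accepted. Then $m'\le m$, and $\vx'$ was considered. It received an update of at most $U(\vx)+C\alpha^2m'$. If $\vx'$ is still not accepted, the claim follows. Otherwise $m'<m$, and the claim follows by induction on $m$, applied to $\vx'$.

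Since $C\alpha^2K=C\sigma s<s/4$, the lemma follows from the claim.
\end{proof}

All points of the upper chain other than $\vz$ are already accepted, because they are ancestors of $\vz$. By \eqref{eq:grad} and \eqref{eq:good}, a good point of the upper row at depth $n\ge0$ has
\begin{equation}\label{eq:depth}
 U\le T+s/4-s\alpha n/2 .
\end{equation}
For $n\ge1/\alpha$ this is at most $T-s/4$. The steps of the chain have length at most $K$. So Lemma~\ref{lem:row} shows that \emph{every point of the upper row with depth between $1/\alpha$ and $(\Lambda+2)/\alpha$ is accepted.}

On the lower chain, \eqref{eq:grad} gives
\[
 \phi\le\phi(\vy)\le\phi(\vz)-\tfrac9{10}s+4s\alpha K\le\phi(\vz)-s/2 ,
\]
and hence $U\le T-s/4$. The point $\vy$ is not accepted, because $\vz$ is one of its parents. Applying Lemma~\ref{lem:row} to one step after another shows that \emph{no point of the lower chain is accepted.}

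We now find an update from the upper row to the lower row that is smaller than $T$. Let $\vy_0$ be the first point of the lower chain with depth at least $\Lambda/\alpha$. Consider the steps from $\vy_0$ onward that start within distance $K/2$ of it.
\begin{itemize}
\item If one of them has length at least $K/8$, then by Lemma~\ref{lem:chain} it has a good upper parent $\hat\vz$. Let $\hat\vy$ be the point at which this step starts.
\item Otherwise $K>8$, and these steps begin with two consecutive runs whose lengths lie in $[K/8,K/4)$. Let $\hat\vz$ be a good upper parent from the second run, and let $\hat\vy=\vy_0$.
\end{itemize}
In both cases $\hat\vy-\hat\vz=(m,-1)$ with $m\ge\max\{0,K/8-1\}$. Also $|\hat\vy-\hat\vz|\le K$: in the first case $\hat\vz$ is a parent of $\hat\vy$, and in the second $m\le K/2+1$. Both points have depth between $\Lambda/\alpha$ and $(\Lambda+1)/\alpha$.

The point $\hat\vy$ is not accepted and the point above it is accepted, so $\hat\vy$ is considered. The point $\hat\vz$ is accepted, and we claim that it is in the front. It is used in an update together with a point of the lower chain, which can happen only at a later stage. At that stage $\hat\vz$ is in the front without being the most recently accepted point. So it has a neighbor that is not accepted then, and this neighbor is not accepted now.

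Thus $\hat\vy$ has received the one-point update from $\hat\vz$. The angle between $(m,-1)$ and $\vF$ is $O(1/K)$. By Lemma~\ref{lem:local} with $\vp=0$ and the controllability of $P$, this update costs at most $C/K$. Together with \eqref{eq:depth}, this gives
\[
 T\le U(\hat\vz)+\frac CK\le T+\frac s4-\frac{s\Lambda}{2}+\frac CK .
\]
By \eqref{eq:scales}, it follows that $1/(2\sigma)-\sigma^3/4\le C$. This is false for small $\sigma$, and Theorem~\ref{thm:lower} is proved. \qed

\section{Proof of the upper bound}\label{app:upper}
We work on the annulus of Lemma~\ref{lem:cycle}. The hypotheses give $h\le K^{-3}$, so $Kh\le K^{-2}$ and $(Kh)^2\le h\le q$. A point that is not initial has $\sqrt W\ge K^{-3/2}$. Within distance $Kh$ of such a point, $\sqrt W$ changes by $O(K^{-2})$. Hence $W$ changes there by a factor $1+o(1)$ as $K\to\infty$, and $W\ge K^{-3}/2$.

Below, $A$ is a large constant and $K$ is large in terms of $A$. The constants $c,C$ do not depend on $A$, while $C_A$ may.

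\subsection{A subsolution}
Let $\chi(W)=W-Aq\log(1+K^3W)$. This is a convex function of $W$. At a point $\vy$ that is not initial, its derivative is $1-a$, where $0<a\le AqK^3\le1/2$ and $aW\ge Aq/2$. For any update of $\vy$, convexity and Taylor's formula give
\[
 \chi(W(\vy))-\sum\theta_i\chi(W(\vy_i))
 \le(1-a)\Big[W(\vy)-\sum\theta_iW(\vy_i)\Big]
 \le(1-a)\nabla W(\bar\vx)\cdot\ve+Cq|\ve| .
\]
The function $\cH(\bar\vx,\cdot)$ is strongly convex near zero, and it vanishes at $0$ and at $\nabla W$. So $\cH(\bar\vx,(1-a)\nabla W)\le-caW$, and $\cH\le0$ on a disc of radius $cAq$ about $(1-a)\nabla W$. Therefore
\[
 \ell(\bar\vx,\ve)\ge(1-a)\nabla W(\bar\vx)\cdot\ve+cAq|\ve| .
\]
For large $A$, induction over the stages gives $U\ge\chi(W)-CK^{-3}\ge W-C_AK^{-3}$ at all accepted points. By the stopping rule these points have $W\le\delta_1/2+o(1)$. Thus the computation stays inside the annulus, as the induction requires.

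\subsection{A supersolution}
The upper estimate depends on how well short lattice vectors approximate the direction of an MPP. Arithmetic of this kind is familiar from the design of fast marching stencils \cite{Mirebeau}.

Let $d(\vartheta)$ be the angular distance from $\vartheta$ to the nearest direction of a nonzero integer vector of length at most $K-2$. Put $Q=\lfloor K/4\rfloor$. By Dirichlet's approximation theorem, every slope in $[-1,1]$ is within $1/(nQ)$ of a fraction with denominator $n\le Q$. There are $O(n)$ relevant fractions for each $n$. Using the symmetries of the lattice, we get
\[
 d\le\frac CK,\qquad
 \int_0^{2\pi}d^{3/2}\le C\sum_{n\le Q}n\,(nQ)^{-5/2}\le CK^{-5/2}.
\]
So $j=K^{5/2}d^{3/2}$ is at most $CK$, has Lipschitz constant at most $CK^2$, and has mean $\bar j\le C$. Let $J$ be the periodic primitive of $j-\bar j$ with $J(0)=0$. Then $|J|\le C$.

Let $\vt(\vx)$ be the unit vector along $\nabla_{\vp}\cH(\vx,\nabla W)$, and let $\vartheta(\vx)$ be its angle. Since the curvature of the cycle never vanishes, we can orient the angle so that $\vt\cdot\nabla\vartheta\ge c$ on the annulus. Strong convexity of $\cH$ gives $\vt\cdot\nabla W\ge cW$.

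Put $\rho=K^2W$ and $f(\rho)=\rho^{1/8}/(1+\rho)$. For a large constant $B$, fixed before $A$, define
\[
 \psi=W+AK^{-3}\Big[f(\rho)J(\vartheta)+B\int_0^\rho f(r)\,\frac{dr}{r}\Big]+Aq\log(1+K^3W).
\]
The integral is bounded, so $|\psi-W|\le C_AK^{-3}$. Where $W\ge K^{-3}/2$, we have
\begin{gather*}
 \nabla\psi=(1+b)\nabla W+AK^{-3}f\,(j-\bar j)\nabla\vartheta,\\
 bW=AK^{-3}(\rho f'J+Bf)+\frac{AqK^3W}{1+K^3W}.
\end{gather*}
Since $|\rho f'|\le f$ and $\rho\ge1/(2K)$,
\[
 bW\ge\tfrac12ABK^{-3}f+\tfrac13Aq,\qquad
 b\le C_A\big(K^{-1/8}+1/\log K\big)\le1 .
\]
The second term of $\nabla\psi$ is at most $C_AK^{-2}=o(\sqrt W)$. Differentiating once more, and using $\rho^2|f''|\le Cf$ and the bounds on $j$, gives $|D^2(\psi-W)|\le C_A(K^{-1/8}+1/\log K)$ almost everywhere. Thus
\begin{equation}\label{eq:psireg}
 |\nabla\psi|\asymp\sqrt W,\qquad |D^2\psi|\le C .
\end{equation}

Let $\vu$ be a unit vector for which $\beta=|\vu-\vt|$ is small. By Lemma~\ref{lem:local}, and because $|\nabla W|\le C\sqrt W$,
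\[
 \nabla W\cdot\vu\ge\max\{\ell(\vx,\vu),cW\}-C\beta^2 .
\]
Also $c\le\nabla\vartheta\cdot\vu\le C$. If $B$ is large, the contribution of $b\nabla W$ absorbs the term containing $\bar j$. We obtain
\begin{equation}\label{eq:super}
 \nabla\psi\cdot\vu\ \ge\ \max\{\ell(\vx,\vu),cW\}+cA(\mu+q)-C\beta^2,
\end{equation}
where, with $d=d(\vartheta(\vx))$,
\begin{equation}\label{eq:mu}
 \mu=K^{-3}fj=\frac{(\sqrt W/K)^{1/4}\,d^{3/2}}{1+\rho}\ \ge\ \frac{\min\{d^2,\sqrt W/K\}}{1+\rho}.
\end{equation}

\begin{lemma}\label{lem:foot}
Let $\vx$ be a grid point with $K^{-3}\le W(\vx)\le3\delta_1/4$. There is a vector $\ve$ with $0<|\ve|\le(K-2)h$ and direction $\vu$ such that
\begin{enumerate}
\item[(i)] $\nabla\psi\cdot\vu\ge\ell(\cdot,\vu)+cAq$ on the segment from $\vx-\ve$ to $\vx$;
\item[(ii)] $\vx-\ve$ is a grid point at which $\psi<\psi(\vx)$, or lies on a grid edge with $\psi<\psi(\vx)$ at both ends.
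\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y$ be a large constant, fixed before $A$. Along the segment, $\vt$ and $d$ change by $O(Kh)$.

Suppose first that $\rho\le Y$ and $d^2\le\sqrt W/K$ at $\vx$. Let $\ve/h$ be an integer vector that attains $d$. On the segment, $\beta\le d+CKh$ and $d^2\le C\sqrt W/K$. By \eqref{eq:mu}, $\beta^2\le C(1+Y)\mu+Cq$. For large $A$, \eqref{eq:super} gives (i). Integrating (i) gives (ii).

In all other cases take $\vu=\vt(\vx)$, and choose $|\ve|$ between $Kh/2$ and $(K-2)h$ so that $\vx-\ve$ lies on a grid edge. Then $\beta^2\le Cq$ on the segment, and (i) again follows from \eqref{eq:super}.

If $\rho(\vx)>Y$, then $W\ge c\sqrt Y\sqrt{W(\vx)}/K$ on the segment. Otherwise $d(\vx)^2>\sqrt{W(\vx)}/K\ge K^{-5/2}$. In that case $d\ge d(\vx)/2$ on the segment, and so $\mu\ge c\sqrt{W(\vx)}/(K(1+Y))$. In either case, integrating \eqref{eq:super} gives
\[
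 \psi(\vx)-\psi(\vx-\ve)\ge c\,\min\Big\{\sqrt Y,\frac{A}{1+Y}\Big\}\,h\sqrt{W(\vx)} .
\]
By \eqref{eq:psireg}, $\psi$ varies by at most $Ch\sqrt{W(\vx)}$ along the edge. Choosing first $Y$ and then $A$ large proves (ii).
\end{proof}

\subsection{Induction over the stages}
The last step follows \cite{SV} in intersecting a trial path with the front. Choose $m=C_AK^{-3}$ so that $U\le\psi+m$ at the initial points. Suppose that this inequality holds at all accepted points.

Let $\vx$ have least $\psi$ among the grid points of the annulus that are not accepted. Accepted points have $W\le\delta_1/2+o(1)$, so $K^{-3}\le W(\vx)\le3\delta_1/4$. By \eqref{eq:psireg}, some neighbor of $\vx$ has smaller $\psi$. That neighbor is accepted, so $\vx$ is considered.

Let $\mathcal A$ be the union of the accepted points, the edges with both ends accepted, and the closed cells with all four corners accepted. By Lemma~\ref{lem:foot}(ii), $\vx-\ve\in\mathcal A$. Let $\vx'$ be the point of $\mathcal A$ on the segment that is nearest to $\vx$. Then $|\vx-\vx'|\ge h$, and $\vx'$ is an accepted point or lies inside an edge with accepted ends. It also belongs to a cell with a corner that is not accepted. Hence $\vx'=\sum\theta_i\vy_i$ for equal or neighboring front points $\vy_i$ within distance $Kh$ of $\vx$, and the full method makes the corresponding update.

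By \eqref{eq:psireg}, $\sum\theta_i\psi(\vy_i)\le\psi(\vx')+Ch^2$. Since $\ell$ is smooth near the direction $\vt$, the cost of the update exceeds the action of the segment from $\vx'$ to $\vx$ by at most $Cq|\vx-\vx'|$. By Lemma~\ref{lem:foot}(i), the tentative value of $\vx$ is therefore at most
\[
 \psi(\vx)+m+Ch^2+(C-cA)\,q\,|\vx-\vx'|\ \le\ \psi(\vx)+m .
\]
The next accepted point $\vz$ satisfies $U(\vz)\le\psi(\vx)+m\le\psi(\vz)+m$. This completes the induction, and so $U\le W+C_AK^{-3}$ at all accepted points.

When the method stops, $\psi(\vx)+m>\delta_1/2$. Every point that is not accepted then has $W>\delta_1/4$. Together with the estimate from the subsolution, this proves Theorem~\ref{thm:upper}. \qed

\end{document}
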